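\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{On the $p$-adic classification of real data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Real data are encoded $p$-adically by their digits after one random translation, and $k$ cluster centers are chosen by minimising the $p$-adic energy. It is shown that in fixed dimension these centers are, with any prescribed probability less than one, within a constant factor of the best $k$ centers for the real distances. Earlier bounds lose a logarithmic factor, and so does the $p$-adic energy itself. For the $\ell_1$-norm, the dependence on the dimension is optimal up to a doubly logarithmic factor among all encodings which are independent of the data. For squared distances, no such encoding achieves a bounded factor.
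\end{abstract}

\maketitle

\section{Introduction}

Data are seldom $p$-adic to begin with. Usually they are real vectors, which become $p$-adic when proximity is measured by the number of common leading digits (e.g.\ \cite{MDC}). Experiments in \cite{BKK} showed that $p$-adic classification can compete with the classical kind. This led Bradley \cite{Brad} to a $p$-adic form of the split-LBG method \cite{LBG}, whose task is to find $k$ centers minimising the sum of the $p$-adic distances to the data. He obtained local minima. It is now known that a greedy procedure finds the global minimum for every $k$ \cite{CLNSS,Drag}. The question remains how good these centers are for the real data one started with.

The usual answer comes from random tree embeddings \cite{Bartal,Indyk}. After a random translation, the digits form a randomly shifted quadtree, which stretches distances by a logarithmic factor on average. In this way, Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson \cite{CLNSS} prove that the tree optimum solves the Euclidean $k$-median problem within an expected factor $O(\min\{d,\log n\}\log\Delta)$. Here $n$ is the number of data, $d$ the dimension, and $\Delta$ the ratio of the largest to the smallest distance. This is the closest earlier work. Embeddings adapted to the data give $O(\log n)$ \cite{FRT,Gor}. These bounds grow with the dataset even on the real line. Constant factors are achieved by other algorithms, which make further use of the real geometry (e.g.\ \cite{ARR,MP,CJJLW}).

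\medskip
The main result of this article is that the digits alone suffice. For each $k$, with probability $0.99$, the $p$-adically optimal $k$ centers are within a factor $O(d\log\log d)$ of the real optimum, for fixed $p$ and any $\ell_q$-norm. In fixed dimension the factor is a constant, whatever $n$, $k$ and $\Delta$ are, and no additional centers are used. For the $\ell_1$-norm, and after a fixed linear map for the Euclidean norm, $d$ can be replaced by $\min\{d,\log n\}$. The same holds for a simple splitting algorithm built from the rules in \cite{Brad}.

Such a result cannot be reached by the usual argument, for two reasons. First, the minimal $p$-adic energy can exceed the real one by a factor $\log k$ for every translation. Secondly, the expected ratio really can be of order $\log\Delta$, because of rare translations. Our proof observes that the $p$-adic distance of two points is bounded by the maximum of a martingale indexed by the scales. Taking the maximum costs the logarithm. But the choice of centers can be controlled by the values of such martingales at stopping times, and stopping costs nothing.

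We also show that little more can be asked of a $p$-adic encoding. Any encoding chosen independently of the data loses a factor of order $d$ for the $\ell_1$-norm. If distances are raised to a power $z>1$, as in $k$-means, it loses a factor of order $k^{z-1}$ already on the line. So the plain sum of distances used in \cite{Brad} is the last exponent for which the method works.

\medskip
Section \ref{sec-general} fixes the encoding. Section \ref{sec-split} isolates the properties of $p$-adic centers which we need, and Section \ref{sec-real} proves the main theorem. Other encodings and other primes are the subject of Section \ref{sec-choice}. Section \ref{sec-learn} shows that a new datum can be learned by exchanging at most one center.

\section{Generalities}\label{sec-general}

\subsection{Real data}
After a choice of unit, all data lie in the box $B=[0,1/d]^d$. Let $X\subseteq B$ consist of $n\ge2$ points with weights $m(x)>0$, and write $m(A)$ for the weight of $X\cap A$. For $1\le q\le\infty$, the {\em real energy} of a finite set $C$ of centers is
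$$
F_q(C)=\sum_{x\in X}m(x)\min_{c\in C}\norm{x-c}_q .
$$
Thus each datum is served by the center nearest to it in the real sense. Let $\opt_q(k)$ be the minimum of $F_q(C)$ over all $C\subseteq\mathbb{R}^d$ with $\#C\le k$. It is attained with $C\subseteq B$.

\subsection{The $p$-adic encoding}
Let $p$ be a prime, and $K$ the unramified extension of $\mathbb{Q}_p$ of degree $d$. We identify its ring of integers with $\mathbb{Z}_p^d$, endowed with the maximum norm. Choose a {\em shift} $u$ uniformly in $[0,1)^d$. For $x\in B$, take the usual expansion in base $p$ and read it $p$-adically:
$$
x+u=\sum_{i\ge0}\alpha_ip^{-i},\qquad
\iota(x)=\sum_{i\ge0}\alpha_ip^{i}\in K,\qquad \alpha_i\in\{0,\dots,p-1\}^d .
$$
Put $\rho(x,y)=|\iota(x)-\iota(y)|_K$. The {\em $p$-adic energy} of a non-empty finite set $S\subseteq B$ is
$$
E_p(S)=\sum_{x\in X}m(x)\rho(x,S),\qquad \rho(x,S)=\min_{s\in S}\rho(x,s).
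$$
We call $S\subseteq X$ {\em optimal}, if it minimises $E_p$ among the subsets of $X$ of its cardinality. This is the task of \cite{Brad}, with weights allowed.

\subsection{Cubes}
A {\em scale} is one of the numbers $p,1,p^{-1},p^{-2},\dots$, and $R$ always denotes a scale. The {\em cube} of side $R$ around $x\in B$ is
$$
Q_R(x)=\{y\in B\mid\floor{(y+u)/R}=\floor{(x+u)/R}\},
$$
with integer parts taken in each coordinate. The side is considered part of the cube. The cubes form a tree, whose {\em root} is $B$ with side $p$. We have $Q_R(x)\ne Q_R(y)$ if and only if $\rho(x,y)\ge R$. In particular, $\norm{x-y}_\infty\le p\rho(x,y)$.

The {\em energy} of a cube $Q$ of side $R\le1$ is $e(Q)=R\cdot m(Q)$. The root is given energy $\infty$. A cube is {\em free}, if it is disjoint from the set $S$ under consideration. Summing a geometric series for each datum yields
\begin{equation}\label{free}
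E_p(S)=\Bigl(1-\frac1p\Bigr)\sum_{Q\text{ free}}e(Q).
\end{equation}

\begin{exa}\label{exa-energy}
Let $d=1$, $k=p^L$, and let $\varepsilon$ be a small scale. Take the $k$ pairs $\{a_j,a_j+\varepsilon\}$ with $a_j=j(p^{L+2}+1)\varepsilon$, $0\le j<k$, and unit weights. Then $\opt_1(k)\le k\varepsilon$. For every shift and $0\le i\le L$, exactly $p^{L-i}$ pairs have $p$-adic diameter at least $p^i\varepsilon$, and different pairs are at $p$-adic distance more than $p^L\varepsilon$. A set $S$ of $k$ data misses as many pairs as it contains entirely. Hence
$$
E_p(S)\ge\sum_j\min\{\rho(a_j,a_j+\varepsilon),p^L\varepsilon\}\ge\Bigl(1-\frac1p\Bigr)(L+1)k\varepsilon .
$$
So the $p$-adic energy is too large by a factor of order $\log k$.
\end{exa}

\section{The $p$-adic splitting algorithm}\label{sec-split}

Let $S\subseteq X$ be non-empty. For $s\in S$, let $Q_s$ be the largest cube with $Q_s\cap S=\{s\}$. These cubes are pairwise disjoint. The {\em price} of $S$ is
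$$
\Lambda(S)=\min_{s\in S}e(Q_s).
$$
It is infinite precisely when $\#S=1$.

\begin{dfn}
The set $S$ is {\em balanced}, if
\begin{enumerate}
\item[(B1)] every free cube has energy at most $2\Lambda(S)$, and
\item[(B2)] whenever $A$ is a proper subcube of $Q_s$ containing $s\in S$, every sibling $A'$ of $A$ satisfies $m(A')\le2m(A)$.
\end{enumerate}
\end{dfn}

\begin{lem}\label{lem-opt}
Every optimal set is balanced.
\end{lem}

\begin{proof}
Let $s\in S$, and let $Q$ be a free cube with $m(Q)>0$. Exchange $s$ for a datum in $Q$. Then $Q$ ceases to be free. The cubes which become free contain $s$ and lie in $Q_s$, so their total energy is at most $e(Q_s)(1+p^{-1}+\cdots)\le2e(Q_s)$. By (\ref{free}) and optimality, $e(Q)\le2e(Q_s)$. This is (B1). If $Q=A'$ is as in (B2), then the cubes which become free lie in $A$, and the same argument gives $e(A')\le2e(A)$.
\end{proof}

The following variant combines two rules from \cite{Brad}: refine where the energy is highest, and find centers along the heaviest branches. It splits off one cluster at a time.

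\begin{alg}[Splitting]\label{alg-split}
{\em Input.} The encoded data $\iota(X)$ with weights, and $k\le n$.

\smallskip\noindent
{\em Step $1$.} Start at the root, and pass repeatedly to a child of largest weight, until the cube contains only one datum $s_1$.

\smallskip\noindent
{\em Step $N$.} Among the cubes disjoint from $\{s_1,\dots,s_{N-1}\}$, choose one of largest energy. Descend from it as in Step $1$ to a datum $s_N$.

\smallskip\noindent
{\em Output.} $S=\{s_1,\dots,s_k\}$.
\end{alg}

\begin{lem}\label{lem-alg}
The output of Algorithm \ref{alg-split} is balanced.
\end{lem}

\begin{proof}
The starting cubes have energies $e_1\ge\dots\ge e_k$, and at the end all free cubes have energy at most $e_k$. Let $s\in S$ have starting cube $Q$. Either $Q$ is the root, or its parent contains an earlier center, because the parent has larger energy. Hence $Q_s\subseteq Q$, and (B2) follows.

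For (B1), we show $e(Q_s)\ge e_k$. This is clear if $Q_s=Q$. Otherwise $Q_s$ is a heaviest child of its parent, and some sibling $A\subseteq Q$ contains a center. That center was chosen after $s$, so its starting cube lies in $A$. Thus $e(Q_s)\ge e(A)\ge e_k$.
\end{proof}

\begin{lem}\label{lem-prune}
Let $S$ be balanced, and $\Lambda(S)<\lambda<\infty$. Then there is a balanced proper subset $S'\subset S$ with $\Lambda(S')\ge\lambda$, all of whose free cubes have energy at most $2\lambda$.
\end{lem}

\begin{proof}
Remove a center $s$ with $e(Q_s)=\Lambda(S)$. The price does not decrease. The new free cubes lie in $Q_s$, so all free cubes still have energy at most $2\Lambda(S)$. This gives (B1). Let $t$ be a remaining center, and let $A\ni t$ and $A'$ be as in (B2) for the smaller set. If $A$ is a proper subcube of the old $Q_t$, then the old (B2) applies. Otherwise $e(A)\ge\Lambda(S)\ge e(A')/2$, as $A'$ is free. So the smaller set is balanced. Repeat until the price is at least $\lambda$, which happens at the latest when one center is left.
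\end{proof}

\section{The real energy of $p$-adic centers}\label{sec-real}

\begin{thm}\label{main}
There is an absolute constant $\kappa$ with the following property. Let $1\le k\le n$, $0<\delta<1$, and $D=\min\{d,\ln(8n^2/\delta)\}$. With probability at least $1-\delta$, every balanced set $S$ of $k$ centers satisfies, for all $1\le q\le\infty$,
$$
F_q(S)\le\kappa p^2\cdot D^{1/q}d^{1-1/q}\cdot\frac1\delta\ln\ln\frac{16pD}{\delta}\cdot\opt_q(k).
$$
In particular, this holds for every optimal set of $k$ centers and for the output of Algorithm \ref{alg-split}.
\end{thm}

Since $D\le d$, the factor is bounded in terms of $p$, $d$ and $\delta$. We make no attempt to obtain a small $\kappa$.

\subsection{Some definitions}
We compare $S$ with a set $C\subseteq B$ of at most $n$ {\em reference centers}, which does not depend on $u$. Assign to each $x\in X$ an $\ell_1$-nearest $c(x)\in C$. Let $X_c$ be the set of data assigned to $c$, let $m_c$ be its weight, and let $r_c$ be its weighted mean $\ell_1$-distance to $c$. Sums over $c$ omit the empty clusters. Put
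$$
F=F_1(C)=\sum_cm_cr_c .
$$

We will work with the norm $\norm{v}_*=\max\{\norm{v}_\infty,\norm{v}_1/D\}$ and the corresponding real energy $F_*$. Note that $\norm{v}_1/D\le\norm{v}_*\le\norm{v}_1$. The shift is {\em regular}, if $\norm{x-y}_*\le R$ whenever $x,y\in X\cup C$ lie in a common cube of side $R$.

\begin{lem}\label{lem-regular}
The shift is regular with probability at least $1-\delta/4$.
\end{lem}

\begin{proof}
If $D=d$, every shift is regular. Otherwise, let $x\ne y$, and let $R$ be the largest scale less than $\norm{x-y}_1/D$. Then $R<1$. The pair violates regularity only if $Q_R(x)=Q_R(y)$, which has probability
$$
\prod_j\max\{0,1-|x_j-y_j|/R\}\le\exp(-\norm{x-y}_1/R)\le\exp(-D)=\frac{\delta}{8n^2}.
$$
There are at most $2n^2$ pairs.
\end{proof}

For $x\in B$ and $0<\lambda<\infty$, let
$$
\tau_\lambda(x)=\min\{R\mid e(Q_R(x))\ge\lambda\}.
$$
Such scales are familiar: they are a grid version of the radii of Mettu and Plaxton \cite{MP}, and are related to the heavy cells in \cite{Indyk,FS}. What matters here is that they are stopping times.

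\subsection{The martingale of digits}
Let $\mathcal{F}_R$ be the $\sigma$-algebra generated by $u\bmod R$. It increases with $R$, and it determines the partitions into cubes of side at most $R$. Hence $\tau_\lambda(x)$ is a stopping time. It lies between $\min\{p,\lambda/m(X)\}$ and $p$, so that only finitely many scales will be involved. For $x,y\in B$, define
$$
M_R(x,y)=R\,\bigl\lVert\floor{(x+u)/R}-\floor{(y+u)/R}\bigr\rVert_1 .
$$
This is $\mathcal{F}_R$-measurable, and
\begin{equation}\label{cut}
Q_R(x)\ne Q_R(y)\ \Rightarrow\ M_R(x,y)\ge R.
\end{equation}

\begin{lem}\label{lem-mart}
As $R$ increases up to $1$, $M_R(x,y)$ is a martingale with mean $\norm{x-y}_1$. Further, $M_p(x,y)=0$.
\end{lem}

\begin{proof}
By summing over coordinates, we may assume $d=1$ and $x\ge y$, and drop the absolute value. For $R\le1$, the number $u/R$ is uniform modulo $1$, which gives the mean. Let $pR\le1$. Given $v=u\bmod R$, the residue $u\bmod pR$ is uniform on the numbers $v+jR$ with $0\le j<p$. Now apply Hermite's identity
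$$
\sum_{j=0}^{p-1}\floor{(t+j)/p}=\floor{t}
$$
to $t=(x+v)/R$ and $t=(y+v)/R$. It yields $\Ex[M_{pR}\mid\mathcal{F}_R]=M_R$. The last claim holds because there is only one cube of side $p$.
\end{proof}

Our first error term is
$$
W_\lambda=\sum_{x\in X}m(x)\Bigl(M_{\tau_\lambda(x)}(x,c(x))+M_{\tau_\lambda(c(x))}(x,c(x))\Bigr).
$$
By optional stopping for non-negative supermartingales,
\begin{equation}\label{meanW}
\Ex W_\lambda\le2F .
\end{equation}
As the price of $S$ depends on the shift, we need several values of $\lambda$ at once. For this we use the classical argument for increasing processes with bounded potential (cf.\ \cite{Garsia}).

\begin{lem}\label{lem-max}
Let $J\ge2$, and fix positive numbers $\lambda_0,\dots,\lambda_{J-1}$ and $T$. Then
$$
\Pr\Bigl[\max_jW_{\lambda_j}>3T\lceil\log_2J\rceil\Bigr]\le 4F/T .
$$
\end{lem}

\begin{proof}
The process $N_R=2\sum_xm(x)M_R(x,c(x))$ is a non-negative supermartingale of mean at most $2F$. By the maximal inequality, it ever exceeds $T$ with probability at most $2F/T$.

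Fix $\lambda$, and let $A_R$ be the sum of those terms of $W_\lambda$ whose stopping time is at most $R$. The process $A_R$ is adapted, increases from $0$ to $W_\lambda$, and satisfies
$$
A_R-A_{R/p}\le N_R,\qquad \Ex[W_\lambda-A_R\mid\mathcal{F}_R]\le N_R .
$$
The second inequality is optional stopping. For $i\ge1$, let $\theta_i$ be the first scale with $A_R>3iT$. Let $\mathcal{E}_i$ be the event that $\theta_i$ exists and $N_R\le T$ for all $R\le\theta_i$. On $\mathcal{E}_i$ we have $A_{\theta_i}\le3iT+T$. So on the subevent $\mathcal{E}_{i+1}$ we have $W_\lambda-A_{\theta_i}>2T$. Markov's inequality on each of the events $\mathcal{E}_i\cap\{\theta_i=R\}\in\mathcal{F}_R$ gives $\Pr[\mathcal{E}_{i+1}]\le\Pr[\mathcal{E}_i]/2$. By (\ref{meanW}), $\Pr[\mathcal{E}_1]\le2F/(3T)$. Hence $\Pr[\mathcal{E}_i]\le2^{-i}\cdot2F/T$.

If $W_\lambda>3iT$ and $N_R$ never exceeds $T$, then $\mathcal{E}_i$ occurs. Take $i=\lceil\log_2J\rceil$, and sum over the $J$ values of $\lambda$.
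\end{proof}

\subsection{Clusters in two cubes}
The side of the smallest cube containing most of a real cluster has a heavy tail. This changes if two cubes are allowed. Put $\eta=1/80$. A scale $R$ is {\em good} for $c$, if at most two cubes of side $R$ cover $X_c$ up to a weight of at most $\eta m_c$. The scale $p$ is good, and so is every scale above a good one. Let $\sigma_c$ be the infimum of the good scales. Our second error term is
$$
V=\sum_cm_c\sigma_c .
$$

\begin{lem}\label{lem-two}
We have $\Ex V\le6p\eta^{-2}F$.
\end{lem}

\begin{proof}
Given three points of $B$, let $h_j$ be the range of their $j$-th coordinates, and $h=\sum_jh_j$. They lie in three different cubes of side $R\le 1$ with probability at most $\min\{1,h^2/R^2\}$. Indeed, let $h<R$. In coordinate $j$, the three integer parts take at most two values. They take two values with probability $h_j/R$, independently for different $j$. For three different cubes, this has to happen in at least two coordinates.

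Now draw three points from $X_c$ according to weight, independently of each other and of $u$. Then $\Ex h\le3r_c$. If $R$ is not good for a given shift, they fall into three different cubes with probability at least $\eta^2$. Since $\sigma_c$ is $p-1$ times the sum of the scales which are not good,
$$
\Ex\sigma_c\le\frac{p-1}{\eta^2}\,\Ex\sum_R\min\Bigl\{R,\frac{h^2}R\Bigr\}\le\frac{2p}{\eta^2}\,\Ex h\le\frac{6p}{\eta^2}\,r_c .\qedhere
$$
\end{proof}

\subsection{Matching the centers}
In this subsection the shift is fixed, $S$ is balanced, and $\lambda$ is a real number with $0<\lambda\le\Lambda(S)$. For $s\in S$, put $R_s=\tau_\lambda(s)$ and $P_s=Q_{R_s}(s)$. Then $P_s\subseteq Q_s$, so these cubes are disjoint. Moreover,
\begin{equation}\label{times}
R_s/p\le\tau_\lambda(y)\le R_s\qquad\text{for all }y\in P_s .
\end{equation}
Indeed, the child of $P_s$ containing $s$ has energy less than $\lambda$. By (B2), all children have energy less than $2\lambda$. So all cubes further down have energy less than $2\lambda/p\le\lambda$.

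Call $s$ {\em wasted}, if the data $x\in P_s$ with $c(x)\notin P_s$ have weight more than $\eta\,m(P_s)$. Call $c\in C$ {\em matched} to $s$, if $s$ is not wasted and $P_s\cap C=\{c\}$.

\begin{lem}\label{lem-count}
The number of unmatched reference centers is at most
$$
2\bigl(\#C-\#S+80pW_\lambda/\lambda\bigr).
$$
In particular, $\lambda(\#S-\#C)\le80pW_\lambda$.
\end{lem}

\begin{proof}
Let $s$ be wasted. Then $P_s$ is not the root, so $R_sm(P_s)\ge\lambda$. If $x\in P_s$ and $c(x)\notin P_s$, then $M_{\tau_\lambda(x)}(x,c(x))\ge R_s/p$ by (\ref{cut}) and (\ref{times}). Thus the data in $P_s$ contribute at least $\eta\lambda/p$ to $W_\lambda$. The number $w$ of wasted centers is therefore at most $80pW_\lambda/\lambda$.

If $s$ is not wasted, then $P_s$ meets $C$. Let $a$ of these $\#S-w$ cubes contain exactly one reference center. Then $a+2(\#S-w-a)\le\#C$, which means $\#C-a\le2(\#C-\#S+w)$.
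\end{proof}

\begin{lem}\label{lem-compare}
Assume in addition that the shift is regular, and that all free cubes have energy at most $4\lambda$. Then
$$
F_*(S)\le81F+V+2000p^2W_\lambda+24p\lambda(\#C-\#S).
$$
\end{lem}

\begin{proof}
Let $d_c=\min_{s\in S}\norm{c-s}_*$. Then $F_*(S)\le F+\sum_cm_cd_c$. We bound $m_cd_c$ in three cases.

\smallskip\noindent
{\em Case 1: $c$ is unmatched.} Let $R$ be the smallest good scale with $Rm_c>12\lambda$, or $R=p$ if there is none. Then $R\le\sigma_c+12p\lambda/m_c$. Some cube of side $R$ holds more than a third of the weight of $X_c$. Its energy exceeds $4\lambda$, so it meets $S$. By Markov's inequality, it also contains an $x\in X_c$ with $\norm{x-c}_1\le3r_c$. Hence
$$
m_cd_c\le m_c(3r_c+\sigma_c)+12p\lambda .
$$

\smallskip\noindent
{\em Case 2: $c$ is matched to $s$, and $m(X_c\cap P_s)<m_c/2$.} Every $x\in X_c\setminus P_s$ has $M_{\tau_\lambda(c)}(x,c)\ge R_s/p$, by (\ref{cut}) and (\ref{times}). As $d_c\le R_s$,
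$$
m_cd_c\le2p\sum_{x\in X_c}m(x)M_{\tau_\lambda(c)}(x,c).
$$
These terms sum to at most $2pW_\lambda$.

\smallskip\noindent
{\em Case 3: $c$ is matched to $s$, and $m(X_c\cap P_s)\ge m_c/2$.} We show $d_c\le80r_c+R$ for every good scale $R$, and hence
$$
m_cd_c\le m_c(80r_c+\sigma_c).
$$
For $R\ge R_s$ this is clear. Let $R<R_s$ and $G=Q_R(s)$. By Markov's inequality, it is enough to prove $m(G\cap X_c)>\eta m_c$. Suppose that this fails.

The data of $P_s$ outside $X_c$ have their reference centers outside $P_s$, so their weight is at most $\eta\,m(P_s)$. It follows that $m(P_s)\le2m_c$, and that this weight is at most $2\eta m_c$. Of the at most two cubes which show that $R$ is good, keep those which lie in $P_s$ and differ from $G$. The part of $P_s$ outside the kept cubes has weight at most $\nu=4\eta m_c$.

For a kept cube $H$, let $A_H$ be the largest cube containing $s$ and disjoint from $H$. It is a proper subcube of $P_s$, and $H$ lies in one of its siblings. So $m(H)\le2m(A_H)$ by (B2). Take first the kept cube $H$ with smallest $A_H$. Then $A_H$ avoids all kept cubes, whence $m(H)\le2\nu$. A second kept cube $H'$ has $m(H')\le2(\nu+m(H))\le6\nu$. However many cubes were kept,
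$$
m(P_s)\le9\nu=36\eta m_c<m_c/2,
$$
which is a contradiction.

\smallskip
Now add the three cases, and use Lemma \ref{lem-count} for the number of terms $12p\lambda$. The coefficient of $W_\lambda$ is $1920p^2+2p\le2000p^2$.
\end{proof}

\subsection{The range of prices}
It remains to show that a short list of values of $\lambda$, fixed in advance, is sufficient.

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $k<n$. Let $C$ attain $F=\opt_1(k)>0$. We have $\norm{v}_q\le D^{1/q}\norm{v}_*$ and $\opt_1(k)\le d^{1-1/q}\opt_q(k)$. So it suffices to prove
\begin{equation}\label{goal}
F_*(S)\le\kappa p^2\delta^{-1}\ln\ln(16pD/\delta)\cdot F .
\end{equation}
By Lemmas \ref{lem-regular} and \ref{lem-two}, outside an event of probability at most $\delta/2$ the shift is regular and $V\le24p\eta^{-2}F/\delta$. If $k=1$, apply Lemma \ref{lem-compare} with some $\lambda>m(X)$. All stopping times equal $p$, so $W_\lambda=0$, and (\ref{goal}) follows.

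Let $k\ge2$, and define
$$
\lambda^*=\min_{1\le\ell<k}\frac{\opt_1(\ell)}{k-\ell},\qquad
\lambda_0=\frac{\lambda^*}{48pD},\qquad
\lambda_+=\frac{640p\lambda^*}{\delta}.
$$
These positive numbers do not depend on the shift. Let $\ell$ attain the minimum, and let $W'$ be the error term $W_{\lambda_+}$ for a reference set attaining $\opt_1(\ell)$. If some balanced set of $k$ centers has price at least $\lambda_+$, then $\lambda_+(k-\ell)\le80pW'$ by Lemma \ref{lem-count}. By (\ref{meanW}), $\Ex W'\le2\lambda^*(k-\ell)$. So this has probability at most $\delta/4$, and we exclude it.

Put $J=\lceil\log_2(\lambda_+/\lambda_0)\rceil=\lceil\log_2(30720p^2D/\delta)\rceil$, and $\lambda_j=2^j\lambda_0$ for $0\le j<J$. Apply Lemma \ref{lem-max} to $C$ with $T=16F/\delta$. After excluding a last event of probability at most $\delta/4$,
$$
Z:=81F+V+2000p^2\max_jW_{\lambda_j}
$$
is at most an absolute constant times $p^2\delta^{-1}\lceil\log_2J\rceil F$. Hence (\ref{goal}) follows, once we show $F_*(S)\le2Z$ for every balanced $S$ with $\#S=k$.

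If $\Lambda(S)\ge\lambda_0$, then $\lambda_j\le\Lambda(S)<2\lambda_j$ for some $j<J$. By (B1), Lemma \ref{lem-compare} applies with $\lambda_j$, and gives $F_*(S)\le Z$.

If $\Lambda(S)<\lambda_0$, take $S'\subset S$ from Lemma \ref{lem-prune} with $\lambda=\lambda_0$. By the definition of $\lambda^*$,
$$
F_*(S')\ge\frac{\opt_1(\#S')}{D}\ge48p\lambda_0(k-\#S').
$$
So Lemma \ref{lem-compare} for $S'$ gives $F_*(S')\le Z+F_*(S')/2$. Thus $F_*(S)\le F_*(S')\le2Z$.
\end{proof}

\begin{rem}
There is a linear embedding of $\ell_2^d$ into $\ell_1^{2d}$ whose distortion is bounded by an absolute constant \cite{Kashin}. Applying it before the encoding, and using the case $q=1$, replaces the factor $\sqrt{Dd}$ for the Euclidean norm by $O(D)$. The encoding is still independent of the data.
\end{rem}

The next example shows that the factor $1/\delta$ is necessary, and that in expectation the factor $\log\Delta$ cannot be removed.

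\begin{exa}
Let $d=1$, $L\ge1$, and let $\varepsilon$ be a small scale. For $0\le i\le L$, take the pair $\{a_i,a_i+p^i\varepsilon\}$ with $a_i=ip^{L+2}\varepsilon$, both points having weight $2L-i$. Let $k=n-1$, so that $\opt_1(k)\le2L\varepsilon$. An optimal set omits a datum $y$ minimising $m(y)\rho(y,X\setminus\{y\})$.

For $0\le j\le L$, pair $0$ has $p$-adic diameter exactly $p^j\varepsilon$ with probability $(1-1/p)p^{-j}$. In this event all pairs $i\le j$ have that diameter, because the interval $(u,u+p^j\varepsilon]$ contains only one multiple of $p^j\varepsilon$. Different pairs are $p$-adically further apart than this. As the weights decrease, the omitted datum belongs to a pair $i\ge j$. Then $F_1(S)\ge Lp^j\varepsilon\ge\frac12p^j\opt_1(k)$. Summing over $j$, the expected ratio is at least $(L+1)/4$, which for fixed $p$ is of order $\log\Delta$.
\end{exa}

\begin{rem}
Two encodings remove this defect. Take two independent shifts, and keep the result with smaller real energy. The bound of Theorem \ref{main} then fails with probability at most $\delta^2$. Integrating it against $2\delta\,d\delta$ shows that the expected ratio is $O(p^2d\ln\ln(16pd))$.
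\end{rem}

\section{Dependence on the choice of the encoding}\label{sec-choice}

Any injective $p$-adic encoding chosen independently of the data gives a random ultrametric on the space of possible data. In this section, $\rho$ is an arbitrary ultrametric of this kind, and {\em optimal} refers to the energy $\sum_xm(x)\rho(x,S)$. We drop the normalisation $X\subseteq B$.

\subsection{The dimension}

\begin{thm}\label{thm-dim}
Let $d\ge300$, and let $\rho$ be a random ultrametric on $\{0,1\}^d$. There are data $X\subseteq\{0,1\}^d$ with weights $1$ and $2$, and a number $k<n$, such that with probability at least $3/4$ every optimal set of $k$ centers has
$$
F_1(S)\ge\frac d{300}\opt_1(k).
$$
\end{thm}

\begin{proof}
By averaging, it suffices to give a random dataset which works with probability at least $3/4$ for each fixed $\rho$. By the Gilbert--Varshamov bound, there is a linear code $\Gamma\subseteq\mathbb{F}_2^d$ with minimum distance at least $d/100$ and at most $2^{d/10}$ cosets. Choose $x\in\{0,1\}^d$ and a neighbour $x'$ of $x$ uniformly. Let $X=(x+\Gamma)\cup\{x'\}$, where $x,x'$ have weight $2$ and the other data have weight $1$. Let $k=n-1$. Then $\opt_1(k)\le2$. Omitting a datum of weight $1$ has real cost at least $d/100-1\ge d/150$.

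Let $U(x)$ be the open $\rho$-ball around $x$ of radius $\rho(x,(x+\Gamma)\setminus\{x\})$. Suppose that an optimal set omits $x$ or $x'$. The omitted datum has no $\rho$-nearest neighbour of weight $1$, since omitting that neighbour would be cheaper. By ultrametricity, $x'\in U(x)$ in both cases. We show that this has probability at most $1/4$.

Put $N=10\cdot2^{d/10}$. For the points $x$ of one coset, the balls $U(x)$ are disjoint. Hence $\#U(x)>N$ has probability at most $1/10$. The maximal $\rho$-balls with at most $N$ points partition $\{0,1\}^d$, and each $U(x)$ with at most $N$ points lies in one part. By the edge-isoperimetric inequality \cite{Harper}, a set of $a$ vertices spans at most $\frac a2\log_2a$ edges of the cube. So $x,x'$ lie in the same part with probability at most $(\log_2N)/d<0.12$.
\end{proof}

Here $\ln n$ is of order $d$. So for $q=1$ and fixed $p,\delta$, no encoding can improve on Theorem \ref{main} by more than a factor of order $\log\log D$.

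\subsection{The prime and the exponent}
The digits in base $p$ can also be read in a $p'$-adic field with a large enough residue field. This raises all distances to the power $z=\ln p'/\ln p$. The corresponding real energy on the line is
$$
F^{(z)}(C)=\sum_xm(x)\min_{c\in C}|x-c|^z,
$$
with minimum $\opt^{(z)}(k)$. For $z<1$, a bounded expected ratio is easy: for the digit encoding, $\Pr[\rho(x,y)\ge R]\le|x-y|/R$ implies $\Ex\rho(x,y)^z=O(|x-y|^z)$. Theorem \ref{main} settles $z=1$. Quadtrees are known to distort squared distances badly \cite{CWZ}, but Example \ref{exa-energy} shows that distortion does not decide the quality of the centers. In this case, however, the centers are bad too, for every encoding.

\begin{thm}\label{thm-z}
For $z>1$ there is $\gamma>0$ with the following property. Let $\rho$ be a random ultrametric on $\mathbb{Z}$. For arbitrarily large $k$, there are data $X\subseteq\mathbb{Z}$ with weights $1$ and $2$, such that with probability at least $3/4$ every optimal set of $k$ centers has
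$$
F^{(z)}(S)\ge\gamma k^{z-1}\opt^{(z)}(k)>0 .
$$
\end{thm}

\begin{proof}
Again we fix $\rho$ and choose the data at random. Let $A$ be a large integer constant, and $L\ge3$. In each of the $AL$ blocks $I_j=2Lj+\{0,\dots,L\}$, choose independently a uniform edge $g_j$, i.e.\ two consecutive integers. Let $y_j$ be an end of $I_j$ furthest from $g_j$. Call the sets $g_j$ and $\{y_j\}$ {\em groups}, and their elements {\em candidates}. Each $y_j$ becomes a datum of weight $1$. From each $g_j$, independently, take with probability $1/3$ each: the left point with weight $1$, the right point with weight $1$, or both with weight $2$.

Let $k=2AL$ be the number of groups. Then $\opt^{(z)}(k)\le k$. Different groups are at least $L/3$ apart, so a set missing a group has $F^{(z)}(S)\ge(L/3)^z$. It suffices to show that, with probability at least $3/4$, every optimal set misses a group.

Suppose that an optimal $S$ meets every group. It then contains exactly one datum of each, and hence all data of weight $1$. We claim
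\begin{equation}\label{swap}
2\rho(b,S)\le\rho(y,X\setminus\{y\})\qquad\text{for }b\in X\setminus S\text{ and }m(y)=1 .
\end{equation}
Let $y'\ne y$ be a datum $\rho$-nearest to $y$, at distance $r$. Every datum other than $y$ is at least as close to $y'$ as to $y$. If no other center were within distance $r$ of $y$, then $y'$ would have weight $2$ and distance $r$ from $S$. Exchanging $y$ for $y'$ would then save at least $r$. So we may take $y'\in S$. Now exchanging $y$ for $b$ costs at most $r$ and saves at least $2\rho(b,S)$, which proves (\ref{swap}).

Call $j$ {\em special}, if $g_j$ is a $\rho$-longest edge of $I_j$. This happens independently with probability at least $1/L$. For large $A$, the number $N$ of special $j$ is at least $A/2$ with probability at least $0.9$. Fix such a choice of edges. For special $j$, let $\nu_j$ be the $\rho$-distance from $g_j$ to the other candidates. As $y_j\in I_j$, it is at most the $\rho$-length of $g_j$. Let $t>0$ be a median of these numbers.

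At least $N/2$ special $j$ have $\nu_j\ge t$. Except with probability at most $(2/3)^{N/2}$, both points of one of these edges are data. The omitted one has $\rho(b,S)\ge t$.

At least $N/2$ special $j$ have $\nu_j\le t$. Mark in each of these edges a point within distance $t$ of another group. A closed $\rho$-ball of radius $t$ with $i\ge1$ marked points contains at least $i/3$ disjoint couples, each consisting of candidates from two different groups. This gives at least $N/6$ disjoint couples. Each shares a group with at most two others, so at least $N/18$ of them have no group in common. Each of these consists of two data of weight $1$ with probability at least $1/9$, independently. Thus, except with probability at most $(8/9)^{N/18}$, some $y$ of weight $1$ has $\rho(y,X\setminus\{y\})\le t$.

The two conclusions contradict (\ref{swap}), and for large $A$ they hold together with probability at least $3/4$.
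\end{proof}

\section{$p$-adic learning}\label{sec-learn}

We return to the digit encoding. As it does not depend on the data, it can be kept when data are added or removed. The following is a consequence of the exchange property known for phylogenetic diversity \cite{Steel}. We include the argument.

\begin{lem}\label{lem-learn}
Let $X'$ arise from $X$ by adjoining a weighted datum $y$, and let $k\le n$. For each optimal set $S$ of $k$ centers for $X$, there is an optimal set $T$ of $k$ centers for $X'$ with $\#(T\setminus S)\le1$. Likewise, for each such $T$ there is such an $S$.
\end{lem}

\begin{proof}
Let $S$ and $T$ be optimal for $X$ and $X'$, and let $t_0\in T$ be $p$-adically nearest to $y$. Suppose that there is $t\in T\setminus S$ with $t\ne t_0$. Then $t\in X$. Take the smallest cube around $t$ containing at least as many points of $S$ as of $T$. One of its children, not containing $t$, has more points of $S$ than of $T$. Descending through cubes with this property leads to some $s\in S\setminus T$.

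Exchange $s$ and $t$ between the two sets. In each cube containing just one of them, the set with more points gives one to the other. By (\ref{free}), the sum of the two energies on $X$ does not increase. Nor does the contribution of $y$, since $t_0$ stays in place. Hence both new sets are optimal. Replace whichever of $S,T$ was not prescribed, and repeat until $T\setminus S\subseteq\{t_0\}$.
\end{proof}

\begin{rem}
Fix $k$ and a sequence of insertions and deletions which is independent of the shift and always leaves at least $k$ data. By Lemma \ref{lem-learn}, a learner can keep optimal centers while exchanging at most one of them in each step. At any given time, they satisfy the bound of Theorem \ref{main} with probability at least $1-\delta$.
\end{rem}

\section{Conclusion}

The $p$-adic energy of digit-encoded data can be far from the real energy, yet its minimisers are good centers for the real data. In fixed dimension, one random translation makes them optimal up to a constant factor with any prescribed probability less than one, and the better of two translations does so in expectation. The guarantee concerns each given $k$, and it concerns the centers, with data assigned to them by real distance. Among all encodings which ignore the data, the digits are nearly best possible for the $\ell_1$-norm, and none works for an exponent above one. It remains open whether the factor $\log\log D$ is needed, and whether the Euclidean norm admits an encoding with factor of order $\sqrt d$.

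\end{document}
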